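# Settle or Swing – With Gaussian User Classes, Popularity-Bias Dynamics Always Settle Exactly When the Margin Loss Is Symmetric

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender learns from the users who arrive, and users return according to how well they were served. Shashidhar et al. describe this loop by an ordinary differential equation (ODE) and study its equilibria for two Gaussian user classes, the squared loss and an infinitely fast learner. We determine which training losses make such a loop approach equilibrium at all. For ridge-regularised linear classifiers, Gaussian classes and margin losses satisfying mild regularity and calibration conditions, we prove a dichotomy. If $\ell(z)+\ell(-z)$ is constant, every trajectory approaches the set of equilibria, for any number of classes and any learning speed. Every other loss, including the squared, logistic and hinge losses, can produce arbitrary dynamics. At any learning speed, $n$ niche classes and one majority class can approximate any $n$-dimensional growth law. At a suitable finite learning speed, two classes suffice to reproduce any hyperbolic attractor of any dimension. When the number of classes is part of the input, deciding whether a given class survives is PSPACE-hard. The feature dimension is allowed to grow in all these constructions.

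## 1 Introduction

Recommendation systems (RS) are trained on traffic that they help to create. A user class that is served poorly visits less often, carries less weight in training, and may then be served worse still [2, 3]. This feedback is one route to *popularity bias*. A theory of it should predict which classes remain in the long run.

Shashidhar et al. [1] give a compact model of the loop. A linear classifier minimises a regularised loss. The *walk-up rate* of a class rises when its users are classified correctly and falls otherwise. For two classes, the mean-squared error (MSE) and a learner much faster than its users, they give conditions for retention and for drop-off. They close by proposing extensions to general convex losses and to many user classes.

Any such extension must first establish that equilibria describe the long run. This is not automatic, because the RS follows a surrogate loss while users respond to classification accuracy. We show that the matter is decided by one identity. Call a loss *symmetric* if

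$$\ell(z)+\ell(-z)=2\ell(0)\qquad\text{for all } z.$$

This condition is known for making learning robust to label noise [9, 10]. The sigmoid loss and the unhinged loss $1-z$ satisfy it. A convex loss satisfies it only if it is affine.

We prove four results about the ODE model, for Gaussian classes and the losses of Assumption 2.

- First, a symmetric loss makes every trajectory approach the set of equilibria, with no separation of time scales (Theorem 4.1).
- Second, under any other loss and at any learning speed, $n$ niche classes can be made to follow any prescribed growth law, up to an arbitrarily small error and a change of time unit. Three classes in total can cycle, and four can be chaotic (Theorem 4.2).
- Third, under any such loss the *two-class* model contains every hyperbolic attractor, once the learner is given a suitable finite speed (Theorem 4.3).
- Fourth, under any such loss it is PSPACE-hard to predict the survival of a class in a many-class population (Theorem 4.4).

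Thus, among the convex losses we consider, equilibrium analysis describes all Gaussian populations only for the affine ones. For the MSE, no polynomial-time retention criterion covers all many-class populations unless P = PSPACE. We complement the general constructions with a three-class MSE example that can be checked by hand.

## 2 Related Work

Hashimoto et al. [2] and Zhang et al. [3] show that retraining can amplify disparities in retention. Dean et al. [4] prove that total risk is a potential function when users and learners reduce the *same* risk. Theorem 4.1 adapts their idea to different objectives, and Theorems 4.2–4.3 show exactly how far the adaptation goes for margin losses. Oscillation and chaos are known in discrete time with several learners [5, 6]. Our examples have one learner and continuous time, and its objective can be strongly convex. In performative prediction, computing a stable point is PPAD-hard [7], while online algorithms reach stable *mixtures* of models [8]. Theorem 4.4 concerns a different question, the fate of a given trajectory.

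Universality theorems are known for competing species [11] and for learning in games [12], where the interaction law or payoff matrix is chosen freely. Here classes interact only by training a shared classifier. Theorem 4.3 uses derivative embeddings [13], Gramian feedback [14] and Carleman linearisation. It also uses the idea that filters with output feedback can emulate other systems [15, 16]. Theorem 4.4 uses the two-phase clock of Branicky [17]. To our knowledge, the characterisation by symmetry and the population construction behind it are new.

## 3 Dynamic Model Formulation

**User classes.** There are user classes $i=0,\dots,n$, with shares $p_i>0$ summing to one. Class $i$ prefers the item class $y_i\in\{-1,+1\}$, and several user classes may share a preference. Its walk-up rate is $\alpha_i\in[0,1]$, so its users arrive with probability $p_i\alpha_i$. We write $\hat\alpha=(\alpha_1,\dots,\alpha_n)$.

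**User features.** A user with features $X\in\mathbb R^d$ is shown the item class $\operatorname{sign}(\theta^\top X)$. Only the signed feature $Z_i=y_iX$ matters, so our constructions work for any assignment of labels.

**Assumption 1.** For each class, $Z_i\sim\mathcal N(m_i,\Sigma_i)$ with $\Sigma_i$ positive definite.

A *population* is a choice of $d$ and of the triples $(p_i,m_i,\Sigma_i)$.

**Parameter updates.** For a margin loss $\ell$ and $\lambda>0$, the objective of the RS is

$$L(\theta,\alpha)=\sum_i p_i\alpha_iR_i(\theta)+\frac\lambda2\|\theta\|^2,\qquad R_i(\theta)=\mathbb E\,\ell(\theta^\top Z_i).$$

**Assumption 2.** For some $M>0$, the function $\ell(z)+Mz^2/2$ is convex and $-M(1+|z|)\le\ell(z)\le Me^{M|z|}$. Also, $\ell'(0)$ exists and is negative, and $\ell(z)\le\ell(-z)$ for $z\ge0$.

This covers the MSE $\frac12(1-z)^2$ and the logistic, hinge, exponential, sigmoid and unhinged losses.

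**Arrival dynamics.** Let $\Phi$ be the standard normal distribution function. The accuracy of class $i$ minus its error rate is

$$g_i(\theta)=2\Phi\!\left(\frac{\theta^\top m_i}{\sqrt{\theta^\top\Sigma_i\theta}}\right)-1,\qquad g_i(0)=0.$$

The coupled system is

$$\dot\theta=-\rho\,\nabla_\theta L(\theta,\alpha),\tag{1}$$

$$\dot\alpha_i=\Gamma\{p_i\alpha_i\,g_i(\theta)\},\tag{2}$$

where $\Gamma$ replaces a positive value by zero when $\alpha_i=1$. Trajectories are locally absolutely continuous and satisfy the equations almost everywhere.

### 3.1 Time Scales

The parameter $\rho\in(0,\infty]$ is the speed of the learner relative to its users. For finite $\rho$, the *state* is $(\theta,\alpha)$. For $\rho=\infty$, the state is $\alpha$, and (1) is replaced by $\theta(t)\in\arg\min L(\cdot,\alpha(t))$.

With two classes and the MSE, $\rho=1$ gives the unreduced equations of [1], and $\rho=\infty$ gives their two-time-scale limit. The substitution $(Z_i,\theta,\lambda,\rho)\mapsto(cZ_i,\theta/c,c^2\lambda,\rho/c^2)$ leaves the walk-up rates unchanged. Hence only the product $\rho\lambda$ matters when the population is free.

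### 3.2 Equilibria and the Role of Symmetry

A state is an *equilibrium* if the right-hand sides of (1)–(2) vanish. For $\rho=\infty$, this means that (2) vanishes for some minimiser $\theta$. A trajectory *settles* if it is bounded and all its limit points are equilibria.

For a standard normal variable $U$ and $v>0$, define

$$\Psi(\mu,v)=\mathbb E\,\ell(\mu+\sqrt v\,U),\qquad A=\partial_\mu\Psi,\qquad B=\partial_\mu^2\Psi=2\partial_v\Psi .$$

These functions are real-analytic, and Assumption 2 gives $B\ge-M$.

**Lemma 3.1.** *Under Assumptions 1–2, each $R_i$ is continuously differentiable. For $\theta\ne0$,*

$$\nabla R_i(\theta)=A\,m_i+B\,\Sigma_i\theta,\tag{3}$$

*with $A$ and $B$ evaluated at $(\theta^\top m_i,\theta^\top\Sigma_i\theta)$. Moreover:*

*(a) If $\ell$ is symmetric, then $\ell(0)-R_i(\theta)$ and $g_i(\theta)$ always have the same sign in $\{-,0,+\}$.*

*(b) If $\ell$ is not symmetric, then $B(0,v)\neq0$ for some $v>0$.*

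The proof is in supplementary Section A. To interpret the lemma, consider a class on the verge of leaving, so that $\theta^\top m_i=0$. Under a symmetric loss, its data move $\theta$ along $m_i$, the direction to which that class responds. Under any other loss, its data can also move $\theta$ along $\Sigma_i\theta$, which need not be related to $m_i$.

## 4 Convergence Analysis

Assumptions 1–2 are in force throughout.

### 4.1 Symmetric Losses Always Settle

**Theorem 4.1.** *Let $\ell$ be symmetric. For every population, every $\lambda>0$ and every $\rho\in(0,\infty]$, the function*

$$V(\theta,\alpha)=L(\theta,\alpha)-\ell(0)\sum_ip_i\alpha_i$$

*is non-increasing along trajectories. Every trajectory settles, and every periodic trajectory is constant.*

**Intuition.** The function $V$ charges each absent user the loss $\ell(0)$. By Lemma 3.1(a), a class moves towards the platform when its risk is below this charge and away when it is above. So users and learner decrease the same quantity.

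**Proof sketch.** We differentiate $V$ and show that its rate of decrease is bounded away from zero near each non-equilibrium state. Supplementary Section A gives the full proof.

### 4.2 Emergence of Arbitrary Dynamics

A *hyperbolic attractor* is a compact, asymptotically stable, uniformly hyperbolic invariant set of a smooth flow, containing no equilibria. Examples are linearly stable limit cycles in $\mathbb R^2$ and the chaotic suspension of the Plykin attractor [20] in $\mathbb R^3$.

A population *reproduces* such a set $\Lambda$ if its dynamics on the face $\alpha_0=1$ have a hyperbolic attractor that is orbit equivalent to $\Lambda$ and attracts all nearby states of the full system.

**Theorem 4.2.** *Let $\ell$ be non-symmetric. Fix $\lambda>0$, $\rho\in(0,\infty]$ and $n\ge1$.*

*(a) Let $F:[0,1]^n\to\mathbb R^n$ be continuous and let $\eta>0$. There are a population with $n+1$ classes, a constant $\tau>0$ and a forward-invariant set $\Omega$ of states with $\alpha_0=1$, in which every trajectory satisfies*

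$$\dot\alpha_j=\tau\,\Gamma\{\alpha_j(F_j(\hat\alpha)+E_j(t))\},\qquad |E_j(t)|\le\eta,\qquad j=1,\dots,n.\tag{4}$$

*For $\rho=\infty$, the set $\Omega$ is the whole face $\alpha_0=1$. For finite $\rho$, it contains a non-empty open set of values of $\theta$ for every $\hat\alpha$.*

*(b) Every hyperbolic attractor in $\mathbb R^n$ is reproduced by a population with $n+1$ classes.*

*In both parts, all covariances can be chosen within any prescribed relative distance of a single multiple of the identity.*

**Intuition.** The majority class holds the classifier near a fixed vector. A correlation between two features within niche class $j$ copies one coordinate of $\theta$ into the other, multiplied by $\alpha_j$. This is the effect of the second term of (3). Chains of such correlations make the learner compute monomials in the walk-up rates. The mean of each niche class then selects the polynomial to which that class responds.

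**Proof sketch.** Covariances are symmetric matrices, so each copying step also acts backwards. We give each niche class a share $\varepsilon$ and measure a monomial of degree $k$ in units of $\varepsilon^k$. In these units the backward action vanishes as $\varepsilon\to0$, leaving a stable triangular system. Supplementary Sections B and C give the full proof.

### 4.3 Two Classes and a Learner of Finite Speed

**Theorem 4.3.** *Let $\ell$ be non-symmetric and let $\lambda>0$. For every hyperbolic attractor $\Lambda$, in any dimension, there are a two-class population and a finite $\rho>0$ that reproduce $\Lambda$.*

By Section 3.1, we may instead fix $\rho=1$ and choose $\lambda$. So the unreduced two-class MSE equations of [1] can be chaotic. The niche walk-up rate varies along every orbit of the attractor. Otherwise $\theta$ would follow a gradient flow and approach equilibria.

**Intuition.** A learner of finite speed remembers past traffic. The variances of the majority class set how quickly each coordinate of $\theta$ forgets. The correlations of the niche class combine these memories into polynomials. A single walk-up rate can then carry a high-dimensional state in its own history.

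**Proof sketch.** We encode $\Lambda$ as an attractor of one scalar ODE of high order. We rewrite that ODE as a bank of exponential filters with polynomial feedback, and realise the monomials of the filters as coordinates of $\theta$. Supplementary Section D gives the full proof.

### 4.4 Hardness of Predicting Retention

**Theorem 4.4.** *Fix a non-symmetric $\ell$, $\lambda>0$ and $\rho\in(0,\infty]$. Given a population with rational parameters, a rational initial state and a class $j$, it is PSPACE-hard to distinguish $\alpha_j(t)\to1$ from $\alpha_j(t)\to0$. This holds under the promise that one of the two occurs. The number of classes and the feature dimension are part of the input.*

**Intuition.** Two niche classes form a clock, and others store the tape of a Turing machine. A final class stays exactly when the machine accepts.

**Proof sketch.** The simulation tolerates a constant error in (4), and each growth rate depends on boundedly many classes. The population of Theorem 4.2 then has polynomial size. Supplementary Section E gives the full proof.

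### 4.5 The Dichotomy

**Corollary 4.5.** *Fix $\lambda>0$ and $\rho^\ast\in(0,\infty]$. The following are equivalent.*

1. *The loss is symmetric.*
2. *Every trajectory settles, for every population and every $\rho$.*
3. *No three-class population has an attracting limit cycle at speed $\rho^\ast$.*
4. *No two-class population has an attracting limit cycle at any finite speed.*

*For convex $\ell$, these hold exactly when $\ell$ is affine.*

*Proof.* Theorem 4.1 shows that statement 1 implies statement 2, which implies statements 3 and 4. If statement 1 fails, apply Theorems 4.2(b) and 4.3 to a linearly stable planar limit cycle. Finally, if $\ell$ is convex and symmetric, then $\ell(z)=2\ell(0)-\ell(-z)$ is also concave. ∎

## 5 A Worked Example

The general constructions use very small niche classes. Here is an example in which they make up half of the population.

Take the MSE, $\lambda=1$, $\rho=\infty$ and shares $(\frac12,\frac14,\frac14)$. Let $m_0=(1,-\frac14,-\frac14)$, $m_1=(0,1,0)$ and $m_2=(0,0,1)$. Specify the second moments $S_i=\Sigma_i+m_im_i^\top$ by

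$$S_0=\begin{pmatrix}2&-2&2\\-2&10&0\\2&0&10\end{pmatrix},\quad S_1=\begin{pmatrix}1&0&-8\\0&2&0\\-8&0&80\end{pmatrix},\quad S_2=\begin{pmatrix}1&8&0\\8&80&0\\0&0&2\end{pmatrix}.$$

Each $\Sigma_i$ is positive definite. Put $\alpha_0=1$ and $u_j=\alpha_j-\frac12$. The normal equations for $\theta=(\theta_0,\theta_1,\theta_2)$ are

$$\Big(2+\tfrac{\alpha_1+\alpha_2}4\Big)\theta_0+2u_2\theta_1-2u_1\theta_2=\tfrac12,\qquad d_1\theta_1=\tfrac{u_1}4-2u_2\theta_0,\qquad d_2\theta_2=\tfrac{u_2}4+2u_1\theta_0,$$

where $d_1=6+\alpha_1/2+20\alpha_2$ and $d_2=6+20\alpha_1+\alpha_2/2$.

After eliminating $\theta_1$ and $\theta_2$, the coefficient of $\theta_0$ lies in $[\frac53,\frac52]$ and the right-hand side is within $\frac1{48}$ of $\frac12$. Hence $\frac16<\theta_0<\frac13$ and $|\theta_1|,|\theta_2|<\frac1{12}$. This gives $\theta^\top m_0>0$, so $\alpha_0$ stays at $1$. With $k=8\theta_0>1$, we have

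$$\operatorname{sign}g_1=\operatorname{sign}(u_1-ku_2),\qquad \operatorname{sign}g_2=\operatorname{sign}(u_2+ku_1).$$

Suppose that a trajectory with positive walk-up rates converges. At its limit, $g_j=0$ if $|u_j|<\frac12$, and $u_jg_j\ge0$ otherwise. If $u_1=\frac12$, then $g_2>0$, which forces $u_2=\frac12$. But then $g_1<0$, a contradiction. Rotating this argument excludes the other three sides of the square.

The only remaining limit is $u=0$. The Jacobian there is a positive diagonal matrix times $\left(\begin{smallmatrix}1&-k\\k&1\end{smallmatrix}\right)$. Its trace and determinant are positive, so this point repels.

Therefore *no* trajectory on this face with positive walk-up rates converges, except the constant one at $u=0$. The unhinged loss instead gives $\theta=(\frac12,\frac{u_1}4,\frac{u_2}4)$ on the same population. It retains all three classes whenever $\alpha_0=1$ and both niche rates start above $\frac12$.

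## 6 Conclusion & Future Work

For Gaussian classes and the losses of Assumption 2, the training loss decides whether popularity-bias dynamics must approach equilibrium. Symmetric losses guarantee it. Every other loss admits cycles, chaos and computationally intractable outcomes.

Symmetry does not guarantee that the equilibria reached retain every class. Our results also concern the ODE model, and we have not transferred them to the underlying stochastic recursion. The general constructions are worst-case: their niche classes are small, evolve slowly and have accuracy near one half. It remains open how often cycles occur in fitted populations, and what happens when all classes have exactly the same covariance.

---

# Supplementary Material

## A Proofs of Lemma 3.1 and Theorem 4.1

**Proof of Lemma 3.1.** For $\theta\neq0$, we have $R_i(\theta)=\Psi(\theta^\top m_i,\theta^\top\Sigma_i\theta)$, and the chain rule gives (3). At $\theta=0$, dominated convergence gives differentiability, with gradient $\ell'(0)m_i$. Adding a quadratic makes $R_i$ convex, and a differentiable convex function is $C^1$.

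(a) Let $h=\ell(0)-\ell$. This function is odd, non-negative on $(0,\infty)$, and positive for small positive arguments. If $\phi_v$ is the $\mathcal N(0,v)$ density, then

$$\ell(0)-\Psi(\mu,v)=\int_0^\infty h(z)\,[\phi_v(z-\mu)-\phi_v(z+\mu)]\,dz .$$

The bracket has the sign of $\mu$. For $\mu=\theta^\top m_i$, so does $g_i$. At $\theta=0$, both quantities vanish.

(b) Suppose that $B(0,\cdot)\equiv0$. Then $\Psi(0,v)$ equals a constant $c$. Writing $\ell_e$ for the even part of $\ell$, we obtain

$$\int_0^\infty(\ell_e(\sqrt t)-c)\,t^{-1/2}e^{-t/(2v)}\,dt=0\qquad\text{for all }v>0.$$

Uniqueness of the Laplace transform gives $\ell_e\equiv c$, so $\ell$ is symmetric. ∎

**Proof of Theorem 4.1.** Let $h_i=\ell(0)-R_i$, and let $\varphi_i(\theta,\alpha)$ be the right-hand side of (2). Define

$$\mathcal D=\rho\|\nabla_\theta L\|^2+\sum_ip_ih_i\varphi_i,$$

omitting the first term when $\rho=\infty$. By Lemma 3.1(a), we have $h_i\varphi_i\ge0$, with equality only if $\varphi_i=0$.

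The product $h_ig_i$ is continuous, including at $\theta=0$, since $h_i(0)=0$ and $|g_i|\le1$. The function $h_i\varphi_i$ equals $p_i\alpha_ih_ig_i$ on the relatively open set $\{\alpha_i<1\}\cup\{\theta^\top m_i<0\}$, and is zero elsewhere. Hence $\mathcal D$ is lower semicontinuous. Assumption 2 also gives $V\ge\frac\lambda2\|\theta\|^2-C(1+\|\theta\|)$ for some constant $C$.

*Finite $\rho$.* The chain rule gives $\dot V=-\mathcal D$ almost everywhere. So the trajectory is bounded, hence Lipschitz in time, and $\int_0^\infty\mathcal D\,dt<\infty$.

Suppose that a limit point is not an equilibrium. Then $\mathcal D$ is bounded below by a positive constant on a ball around it. The trajectory comes arbitrarily close to the centre at arbitrarily late times, and its speed is bounded. It therefore spends infinite time in the ball, which contradicts the finiteness of the integral.

*Infinite $\rho$.* Since $V(0,\alpha)=0$, all minimisers lie in one compact set. Thus $V^\ast(\alpha)=\min_\theta V(\theta,\alpha)$ is Lipschitz. For each $t$, the function

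$$t'\mapsto V(\theta(t),\alpha(t'))-V^\ast(\alpha(t'))$$

is non-negative and vanishes at $t'=t$. Differentiating there gives $\frac d{dt}V^\ast(\alpha(t))=-\mathcal D$ almost everywhere.

The minimisers have a closed graph. So the minimum of $\mathcal D$ over the minimisers at $\alpha$ is lower semicontinuous in $\alpha$, and it vanishes exactly at equilibria. The previous argument applies to this function.

In both cases, $V$ is constant along a periodic trajectory. Then $\mathcal D=0$ almost everywhere, so the state is constant. ∎

## B A Graded Population

From now on $\ell$ is non-symmetric. We first choose the majority class.

**Lemma B.1.** *There are rational numbers $a>0$ and $s\in(0,1]$, with $8Ma^2\le\lambda$, such that*

$$f(x)=\mathbb E\,\ell(ax(s+U))+\tfrac\lambda2x^2$$

*is $\frac{3\lambda}4$-strongly convex, its minimiser $r$ is positive, and*

$$b:=B(0,a^2r^2)\ne0,\qquad b_0:=B(asr,a^2r^2)\ne0 .$$

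*Proof.* By Lemma 3.1(b) and continuity, we can choose a small rational $s>0$ for which $t\mapsto B(0,t^2)B(st,t^2)$ is not identically zero. This function is analytic on $(0,\infty)$, so its zeros there are isolated.

When $8Ma^2\le\lambda$, strong convexity follows from $\mathbb E[a^2(s+U)^2]\le2a^2$. Since $f'(0)=as\ell'(0)<0$, the minimiser satisfies $0<r(a)\le4a|\ell'(0)|/(3\lambda)$. It depends continuously on $a$. Thus $a\,r(a)$ is continuous and positive, and tends to zero with $a$. It therefore avoids the isolated zeros for a non-empty open set of values of $a$. Choose a rational one. ∎

**The construction.** Let $T$ be a finite set of nodes. Each node $u$ has a depth $|u|\in\{0,\dots,D\}$, where $D\ge1$, and exactly one node $o$ has depth zero. The feature space is $\mathbb R^T$, with basis $(e_u)$. We choose:

- variances $\sigma_u>0$, with $\sigma_o=a^2$;
- matrices $N_1,\dots,N_n$ with $(N_j)_{uv}=0$ unless $|u|=|v|+1$;
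- a number $\gamma>0$ with $\gamma\|N_j\|\le\frac14$ for all $j$;
- vectors $c_1,\dots,c_n\in\mathbb R^T$.

For small $\varepsilon>0$ and $j=1,\dots,n$, define

$$p_0=1-n\varepsilon,\qquad m_0=as\,e_o,\qquad \Sigma_0=\operatorname{diag}(\sigma_u),$$

$$p_j=\varepsilon,\qquad m_j=\sum_u\varepsilon^{2D-|u|}c_{j,u}e_u,\qquad \Sigma_j=a^2(I+\gamma N_j+\gamma N_j^\top).\tag{5}$$

All these covariances are positive definite.

**Rescaled equations.** Put $\theta_u=\varepsilon^{|u|}\xi_u$. While $\xi_o>0$, we have $g_0>0$, so the face $\alpha_0=1$ is invariant. On this face, define $G_u=\varepsilon^{-|u|}\partial L/\partial\theta_u$ and $H_j=\varepsilon^{-2D}g_j$. The system becomes

$$\dot\xi=-\rho\,G,\qquad\dot\alpha_j=\varepsilon^{2D+1}\,\Gamma\{\alpha_jH_j\}.\tag{6}$$

Let $A_i,B_i$ be the coefficients in (3) for class $i$. Substituting (5) gives the exact formula

$$\begin{aligned}G_u={}&\lambda\xi_u+p_0\big(asA_0\mathbf 1_{u=o}+B_0\sigma_u\xi_u\big)+\gamma a^2\sum_j\alpha_jB_j(N_j\xi)_u\\&+\varepsilon\sum_j\alpha_j\Big[A_j\varepsilon^{2(D-|u|)}c_{j,u}+a^2B_j\big(\xi_u+\gamma\varepsilon(N_j^\top\xi)_u\big)\Big].\end{aligned}\tag{7}$$

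The mean margins are $\theta^\top m_0=as\xi_o$ and $\theta^\top m_j=\varepsilon^{2D}c_j^\top\xi$. Each variance $v_i=\theta^\top\Sigma_i\theta$ is a polynomial in $(\xi,\varepsilon)$ that equals $a^2\xi_o^2$ at $\varepsilon=0$. Write $2\Phi(x)-1=x\chi(x)$, where $\chi$ is smooth and positive. Then

$$H_j=\frac{c_j^\top\xi}{\sqrt{v_j}}\;\chi\!\left(\frac{\varepsilon^{2D}c_j^\top\xi}{\sqrt{v_j}}\right).\tag{8}$$

Thus $G$ and $H$ extend smoothly through $\varepsilon=0$ wherever $\xi_o>0$. Their values at $\varepsilon=0$ are

$$\begin{aligned}G^0_o&=f'(\xi_o),\\ G^0_u&=\big(\lambda+\sigma_uB(as\xi_o,a^2\xi_o^2)\big)\xi_u+\gamma a^2B(0,a^2\xi_o^2)\sum_j\alpha_j(N_j\xi)_u\quad(u\ne o),\\ H_j^0&=\chi(0)\,c_j^\top\xi/(a\xi_o).\end{aligned}\tag{9}$$

We write $\omega=\chi(0)/(ar)$.

Any attractor of the face that lies in $\{\xi_o>0\}$ also attracts nearby states with $\alpha_0<1$. Indeed, $g_0$ is bounded below by a positive constant near the attractor. A state at distance $\delta$ therefore reaches the face in time $O(\delta)$, having moved by $O(\delta)$.

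## C Proof of Theorem 4.2

### C.1 Computing monomials

Let $T$ be a finite set of monomials in $\alpha_1,\dots,\alpha_n$ that is closed under taking divisors. Depth is degree, and $o=1$. For each $u\neq o$, choose a variable $\alpha_{j(u)}$ dividing $u$, and put $u^-=u/\alpha_{j(u)}$. Set $(N_{j(u)})_{u,u^-}=1$, and set all other entries to zero.

Each $N_j$ has at most one non-zero entry in each row and column, so $\|N_j\|\le1$. Take $\sigma_u=a^2$ for all $u$, and any rational $\gamma\in(0,\frac14]$. Then $\|\Sigma_i-a^2I\|\le2\gamma a^2$, which gives the claim about covariances.

Put $\kappa(x)=\lambda+a^2B(asx,a^2x^2)$. Since $B\ge-M$, we have $\kappa\ge3\lambda/4$. Let $\beta=-\gamma a^2b/\kappa(r)$, which is non-zero. By (9), the field $G^0$ vanishes at

$$\xi^\ast_u(\hat\alpha)=r\beta^{|u|}\,u(\hat\alpha).$$

At this point, $H^0_j$ equals

$$Q_j(\hat\alpha)=\omega r\sum_uc_{j,u}\beta^{|u|}u(\hat\alpha).\tag{10}$$

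By choosing $c_j$, we can make $Q_j$ any polynomial supported on $T$.

**Lemma C.1.** *Suppose that $\|c_j\|_1\le C_0$ for all $j$, and let $\eta>0$. There are positive numbers $\delta_0,\dots,\delta_D,\varepsilon_0$, depending only on $\ell,\lambda,\rho,\gamma,D,C_0,\eta$, with the following property. If $(n+|T|)\varepsilon\le\varepsilon_0$, then $|H_j-Q_j|\le\eta$ on*

$$\Omega=\{\alpha_0=1,\ \hat\alpha\in[0,1]^n,\ |\xi_u-\xi_u^\ast(\hat\alpha)|\le\delta_{|u|}\text{ for all }u\}.$$

*For finite $\rho$, the set $\Omega$ is forward invariant. For $\rho=\infty$, the minimiser of $L(\cdot,\alpha)$ is unique for every $\alpha$, and it lies in $\Omega$ when $\alpha_0=1$.*

*Proof.* Put $\zeta=\xi-\xi^\ast(\hat\alpha)$, and work in the region $\|\zeta\|_\infty\le\min(1,r/2)$. Below, $C$ denotes a constant depending only on $\ell,\lambda,\gamma,D,C_0$.

In this region, the coordinates of $\xi$ are bounded and $|v_i-a^2\xi_o^2|\le C|T|\varepsilon$. For small $\varepsilon_0$, the arguments of $A$ and $B$ therefore lie in a fixed compact subset of $\{v>0\}$. The first sum in (7) has at most one non-zero term, and the second has $n$ bounded terms. Hence

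$$|G_u-G_u^0|\le C(n+|T|)\varepsilon,\qquad |H_j-Q_j|\le C\big(\|\zeta\|_\infty+|T|\varepsilon\big).\tag{11}$$

Strong convexity of $f$ gives $\operatorname{sign}(\zeta_o)G_o^0\ge\frac{3\lambda}4|\zeta_o|$. For $u\ne o$,

$$G_u^0=\kappa(\xi_o)\zeta_u+\Big[\kappa(\xi_o)\xi_u^\ast+\gamma a^2B(0,a^2\xi_o^2)\,\alpha_{j(u)}\xi_{u^-}\Big].$$

The bracket vanishes when $\zeta_o=\zeta_{u^-}=0$. Its absolute value is thus at most $C(|\zeta_o|+|\zeta_{u^-}|)$.

Set $\delta_k=\delta\max(1,8C/\lambda)^k$. Take $\delta$ small enough that $\Omega$ lies in our region and $C\delta_D\le\eta/2$. On each boundary face $|\zeta_u|=\delta_{|u|}$, the preceding bounds give $\operatorname{sign}(\zeta_u)G_u^0\ge\lambda\delta/2$. By (11), for small $\varepsilon_0$ we have $|H_j-Q_j|\le\eta$ on $\Omega$, and

$$\operatorname{sign}(\zeta_u)\,G_u\ge\lambda\delta/4\quad\text{on that face.}\tag{12}$$

Suppose that $\rho$ is finite. Since $|\dot\alpha_j|\le\varepsilon$, we have $|\frac d{dt}\xi_u^\ast(\hat\alpha)|\le C\varepsilon$. By (12), the velocity $\dot\zeta_u$ points strictly inwards once $C\varepsilon<\rho\lambda\delta/4$. This proves invariance.

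Suppose that $\rho=\infty$. By (12) and the Poincaré–Miranda theorem, $G$ has a zero in the box over each $\hat\alpha$. The objective $L(\cdot,\alpha)$ is strongly convex with modulus at least

$$\lambda-M\sum_ip_i\|\mathbb EZ_iZ_i^\top\|\ \ge\ \lambda-2Ma^2-Cn\varepsilon\ \ge\ \lambda/2 .$$

That zero is therefore its unique minimiser. ∎

**Proof of Theorem 4.2(a).** Choose polynomials $Q_j$ within $\eta/2$ of $F_j$ on the cube, and realise them by (10). Apply Lemma C.1 with tolerance $\eta/2$. Then (6) gives (4), with $\tau=\varepsilon^{2D+1}$. ∎

### C.2 Reproducing attractors

We use three standard facts.

**(P) Persistence [19].** If a vector field has a hyperbolic attractor $\Lambda$, then every field sufficiently $C^1$-close to it near $\Lambda$ has a nearby hyperbolic attractor that is orbit equivalent to $\Lambda$.

**(S) Slow manifolds [18].** Consider a smooth system $\dot x=X(x,y,\varepsilon)$, $\dot y=\varepsilon Y(x,y,\varepsilon)$. Suppose that $X(x^\ast(y),y,0)=0$ for a smooth map $x^\ast$ on a closed ball, and that all eigenvalues of $\partial_xX$ there have negative real part. Then, for small $\varepsilon>0$, there is a locally invariant graph $x=h(y,\varepsilon)$ whose normal directions contract exponentially. The map $h$ is jointly $C^2$, and $h(y,0)=x^\ast(y)$.

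**(L) Lifting.** Let $\Lambda$ be a hyperbolic attractor of the flow restricted to a locally invariant submanifold $\mathcal M\subset\mathbb R^q$. Suppose that the linearised flow on the quotient bundle $\mathbb R^q/T\mathcal M$ over $\Lambda$ contracts at a uniform exponential rate. Then $\Lambda$ is a hyperbolic attractor of the ambient flow.

To see (L), note that the linearised flow is block triangular with a contracting new block. So $\Lambda$ remains hyperbolic, with the same unstable bundle. Its unstable manifolds are those it had in $\mathcal M$, and these lie in $\Lambda$. A compact hyperbolic set that contains its unstable manifolds is attracting.

**Proof of Theorem 4.2(b).** Move $\Lambda$ into $(0,1)^n$ by an affine map. Near $\Lambda$, write the $j$th component of its vector field as $\alpha_jF_j$. Approximate each $F_j$ in $C^1$ by a polynomial $Q_j$. By (P), the field $(\alpha_jQ_j)_j$ has an equivalent attractor. Realise the $Q_j$ by (10).

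At $\xi^\ast$, the matrix $\partial_\xi G^0$ is triangular, with positive diagonal entries $f''(r)$ and $\kappa(r)$. For finite $\rho$, apply (S) to (6) to obtain a graph $\xi=h(\hat\alpha,\varepsilon)$. For $\rho=\infty$, the implicit function theorem gives such a graph of critical points, and these are the unique minimisers by Lemma C.1.

On the graph, the vector field divided by $\varepsilon^{2D+1}$ has components $\alpha_jH_j(h(\hat\alpha,\varepsilon),\varepsilon)$. They converge in $C^1$ to $\alpha_jQ_j$ as $\varepsilon\to0$. Apply (P), and then (L) if $\rho$ is finite. The last paragraph of Section B gives attraction from $\alpha_0<1$. ∎

## D Proof of Theorem 4.3

Let $\Lambda$ be a hyperbolic attractor of a smooth field $X$ on an open subset of $\mathbb R^k$. Put $q=2k+1$. We carry $\Lambda$ through a sequence of systems, ending with a two-class population.

**Step 1: embedding in a scalar equation.** For a polynomial $h$ of degree at most $2q+1$, define

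$$J_h=(h,Xh,\dots,X^{q-1}h),$$

where $X$ acts by differentiation. Such polynomials can prescribe derivatives up to order $q$ independently at any two points. Near a point where $X\ne0$, there are coordinates in which $X=\partial_1$. It follows that, on $\{X\neq0\}$, each of the linear maps

$$h\mapsto J_h(x)-J_h(x')\quad(x\ne x'),\qquad h\mapsto DJ_h(x)v\quad(\|v\|=1)$$

is onto $\mathbb R^q$. For the second map, this is because the operators $\partial_v\partial_1^l$, $0\le l<q$, are linearly independent.

The pairs $(x,x')$ and $(x,v)$ form manifolds of dimension less than $q$. By parametric transversality, for almost every $h$ neither expression ever vanishes. Then $J_h$ embeds a small neighbourhood of $\Lambda$ as a submanifold $\mathcal M\subset\mathbb R^q$. We identify $\Lambda$ with its image. On $\mathcal M$, the flow has the form

$$\dot y_1=y_2,\quad\dots,\quad\dot y_{q-1}=y_q,\quad\dot y_q=F_0(y).\tag{13}$$

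Extend $F_0$ smoothly to a neighbourhood of $\Lambda$ in $\mathbb R^q$.

**Step 2: making the embedded set attract.** Linearise (13) along an orbit in $\mathcal M$, and add a scalar input $u$ to the last equation. Up to feedback, this system is a chain of integrators, so it is controllable on every time interval. The same then holds for its quotient by $T\mathcal M$. In a frame along the orbit, write the quotient as

$$\dot w=C(t)w+e(t)u,$$

where $e$ is the class of the last basis vector. Let $\Theta(t,t')$ be the transition matrix of $C$. By controllability, the Gramian

$$W(t)=\int_t^{t+1}\exp(t-t')\,\Theta(t,t')e(t')e(t')^\top\Theta(t,t')^\top\,dt'$$

is positive definite. As a tensor on the quotient bundle, it depends only on the current point of $\mathcal M$, and it does so smoothly near $\Lambda$. Differentiation gives

$$\dot W\succeq CW+WC^\top+W-ee^\top .$$

Under the feedback $u=-\frac12e^\top W^{-1}w$, it follows that

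$$\frac d{dt}\big(w^\top W^{-1}w\big)\le-w^\top W^{-1}w .$$

Since $\Lambda$ is compact, this is uniform exponential contraction.

The feedback is a smooth field of linear forms along $\mathcal M$ that vanish on $T\mathcal M$. Using a tubular neighbourhood, choose a smooth function $F_1$ that vanishes on $\mathcal M$ and has this differential along $\mathcal M$. Replace $F_0$ by $F_0+F_1$ in (13). The flow on $\mathcal M$ is unchanged, and (L) shows that $\Lambda$ is now a hyperbolic attractor of (13).

**Step 3: passing to filters.** Let $\Pi(x)=\prod_{l=1}^{q-1}(x+l)$ and $\Pi_l(x)=\Pi(x)/(x+l)$. These $q$ polynomials form a basis of the polynomials of degree less than $q$. Hence

$$\alpha=\Pi(d/dt)\,y_1,\qquad z_l=\Pi_l(d/dt)\,y_1\quad(1\le l<q)$$

is a linear change of coordinates in (13). In these coordinates, $\dot z_l=\alpha-lz_l$. The scalar $\alpha$ will become the niche walk-up rate.

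For any $\delta>0$, the map $(\alpha,z_l)\mapsto(\frac12+\delta\alpha,\frac1{2l}+\delta z_l)$ preserves these filter equations. So we may assume that $\frac14<\alpha<\frac34$ near the attractor. The remaining equation can then be written as $\dot\alpha=\alpha F(\alpha,z)$, with $F$ smooth and extended to the whole space by a cut-off.

Next, replace the first argument of $F$ by a new variable $w$ satisfying $\dot w=K(\alpha-w)$. For large $K$, fact (S) gives an attracting graph that is $C^1$-close to $w=\alpha$. By (P) and (L), the enlarged system has an equivalent attractor.

Put $z_q=w/K$, and approximate $F$ in $C^1$ by a polynomial. By (P), there is an attractor equivalent to $\Lambda$, with $0<\alpha<1$, for a system

$$\dot\alpha=\alpha\sum_{|\nu|\le D}P_\nu z^\nu,\qquad\dot z_l=\alpha-\kappa_lz_l\quad(1\le l\le q).\tag{14}$$

Here $\nu$ ranges over multi-indices, $D\geq1$, and $\kappa=(1,\dots,q-1,K)$.

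**Step 4: making the monomials coordinates.** Let $\mathbf 1_l$ be the $l$th unit multi-index. Introduce variables $x_\nu$ for $1\le|\nu|\le D$, set $x_0=1$, and consider

$$\dot\alpha=\alpha\sum_\nu P_\nu x_\nu,\qquad\dot x_\nu=-(\kappa^\top\nu)\,x_\nu+\alpha\sum_l\nu_l\,x_{\nu-\mathbf 1_l}.\tag{15}$$

Put $z_l=x_{\mathbf 1_l}$ and $\Delta_\nu=x_\nu-z^\nu$. Then $\Delta_\nu=0$ for $|\nu|\le1$, and the product rule gives

$$\dot\Delta_\nu=-(\kappa^\top\nu)\Delta_\nu+\alpha\sum_l\nu_l\Delta_{\nu-\mathbf 1_l}.$$

This linear system is triangular, with bounded coefficients and a constant negative diagonal. It therefore contracts at a uniform exponential rate. The manifold $\Delta=0$ is invariant and carries (14). By (L), system (15) has a hyperbolic attractor equivalent to $\Lambda$.

**Step 5: realising (15) with two classes.** Use the population (5) with $n=1$. The nodes are the multi-indices with $|\nu|\le D$. Set $(N_1)_{\nu,\nu-\mathbf 1_l}=\nu_l$, and take $\gamma$ with $\gamma\|N_1\|\le\frac14$. Choose $\rho_0>0$ and positive variances $\sigma_\nu$ such that

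$$\rho_0(\lambda+\sigma_\nu b_0)=\kappa^\top\nu\qquad(\nu\ne0).$$

This is possible because $b_0\neq0$: take $\rho_0$ small if $b_0>0$, and large if $b_0<0$. Finally, set

$$\tilde\beta=-\rho_0\gamma a^2b,\qquad c_{1,\nu}=\frac{P_\nu}{\omega r\tilde\beta^{|\nu|}},\qquad\rho=\rho_0\,\varepsilon^{2D+1}.$$

In the time variable $\varepsilon^{2D+1}t$, and for $0<\alpha_1<1$, system (6) reads

$$\xi'=-\rho_0G,\qquad\alpha_1'=\alpha_1H_1.$$

This field depends smoothly on $\varepsilon$, including at $\varepsilon=0$. At $\varepsilon=0$, the hyperplane $\xi_o=r$ is invariant, and its normal direction contracts at rate $\rho_0f''(r)>0$. On that hyperplane, the substitution $\xi_\nu=r\tilde\beta^{|\nu|}x_\nu$ and the formulas (9) give exactly (15).

By (L), the system at $\varepsilon=0$ has a hyperbolic attractor equivalent to $\Lambda$. By (P), so does the system for small $\varepsilon>0$. The last paragraph of Section B gives attraction from $\alpha_0<1$. ∎

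## E Proof of Theorem 4.4

Fix a deterministic one-tape Turing machine that decides a PSPACE-complete language within the cells of its input. Such a machine exists by padding. We may assume that it halts on the first cell and then leaves its configuration unchanged.

Encode each cell, together with the head and state information, by a fixed number of bits. One step of the machine is then a map $\mathcal S:\{0,1\}^q\to\{0,1\}^q$, where $q$ is linear in the input length. Each output bit is computed from boundedly many input bits, by a rule from a fixed finite list. We arrange that bit $1$ is eventually constant and equals $1$ exactly when the machine accepts.

We first define a field $F$ for which every solution of (4), with $\tau=1$ and $\eta=10^{-3}$, simulates the machine. Its $n=2q+3$ coordinates are a two-dimensional clock, two banks of registers $x,y\in[0,1]^q$, and an output $w$.

**The clock.** Use polar coordinates $(R,\vartheta)$ about $(\frac12,\frac12)$. On the annulus $\frac18\le R\le\frac38$, choose the two clock components of $F$ so that the error-free motion is $\dot R=\frac14-R$, $\dot\vartheta=1$. With errors at most $\eta$, the annulus remains forward invariant and $\frac12\le\dot\vartheta\le2$. So each half-turn lasts at most $2\pi$, and $\int|\sin\vartheta|\,dt\ge1$ over it. All functions of the clock are extended continuously from the annulus to the square.

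**The registers.** Encode the bits $0$ and $1$ by $\frac13$ and $\frac23$. Let $\operatorname{dec}:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,\frac5{12}]$ and to $1$ on $[\frac7{12},1]$. Extend $\mathcal S$ multilinearly, and set

$$F_{x_l}=20(\sin\vartheta)_+\Big(\tfrac13+\tfrac13\mathcal S_l(\operatorname{dec}y)-x_l\Big),$$

$$F_{y_l}=20(-\sin\vartheta)_+\Big(\tfrac13+\tfrac13\operatorname{dec}x_l-y_l\Big),\qquad F_w=2\operatorname{dec}x_1-1.$$

Start both banks at the code of the initial configuration, with $R=\frac14$, $\vartheta=0$ and $w=\frac12$. In each half-turn, one bank is active and reads from the other, which is idle.

**Correctness.** We claim that, at the start of each half-turn, the idle bank is within $0.02$ of its code values and the active bank is within $0.03$ of its code values. This holds initially.

During the half-turn, an idle register moves by at most $2\pi\eta<0.01$. The idle bank thus stays within $0.03<\frac1{12}$ of its code and is decoded exactly. An active register $z$ therefore has a constant target $z^\ast\in\{\frac13,\frac23\}$, and it satisfies

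$$\dot z=20|\sin\vartheta|\,z\,(z^\ast-z)+zE(t).$$

By variation of constants, $z$ stays within $0.01$ of a convex combination of its initial value and $z^\ast$. In particular, $\frac14\le z\le\frac34$. The integrated contraction rate is then at least $5$, so the half-turn ends with

$$|z-z^\ast|\le e^{-5}+0.01<0.02.$$

This proves the claim by induction.

Each full turn therefore applies $\mathcal S$ once. Eventually $x_1$ stays within $0.04$ of the code of the answer, so $F_w$ is constantly $+1$ or constantly $-1$. Since $w$ is positive at all finite times, $w\to1$ if the machine accepts and $w\to0$ if it rejects.

**Size of the population.** Each $F_j$ is a function of boundedly many coordinates, taken from a fixed finite list of continuous functions. Approximate each function in the list once, within $\eta/3$, by a polynomial. The degrees and coefficients are then bounded independently of the input. The set $T$ of all divisors of the monomials used has size $O(n)$.

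Take $\gamma=\frac14$. Choose rational $c_{j,u}$ from a fixed finite table so that the polynomials (10) are within $2\eta/3$ of the $F_j$. The norms $\|c_j\|_1$ are bounded independently of the input. Lemma C.1, with tolerance $\eta/3$, then applies with a rational $\varepsilon$ of order $1/n$. Every entry of (5) is a rational number with $O(\log n)$ bits.

For finite $\rho$, a rational initial state in $\Omega$ is obtained from fixed rational approximations of $r,r\beta,\dots,r\beta^D$. The reduction uses only finitely many rational constants depending on $\ell,\lambda,\rho$, so it runs in polynomial time.

By Lemma C.1, the resulting trajectory satisfies (4) for all time. After a change of time unit, the analysis above applies. The output class therefore tends to $1$ if the machine accepts and to $0$ otherwise. ∎
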